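\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}} \def\oR{\overline{\R}} \def\B{\mathbb{B}}
\def\la{\langle} \def\ra{\rangle}
\def\ph{\varphi} \def\hph{\widehat\varphi} \def\ve{\varepsilon}
\def\ou{\bar u} \def\op{\bar p} \def\ox{\bar x}
\def\tf{\widetilde f} \def\tG{\widetilde\Gamma}
\def\cB{\mathcal B} \def\cQ{\mathcal Q} \def\cL{\mathcal L}
\def\cH{\mathcal H} \def\cE{\mathcal E}
\newcommand{\claim}[2]{\medskip\noindent\textbf{Claim~#1:} \textit{#2}\\[1ex]}

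\title{\bf Variational Convexity of Integral Functionals\\ and the Conditions of Weierstrass and Jacobi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. This paper determines when the sum of an integral functional and a smooth nonlocal term is variationally convex. The integrand may be nonsmooth, nonconvex, and extended-real-valued. On reflexive Lebesgue spaces, variational convexity at a single point forces the integrand to be convex. On $L^1$ it does not, and it is equivalent to a condition of Weierstrass type together with the nonnegativity of second variations. Its strong form is equivalent to tilt stability. It holds if and only if the Hamiltonian has a locally Lipschitzian gradient with an integrable constant and a Jacobi condition is satisfied at the reference point, and we compute the exact modulus. As a consequence, strong variational sufficiency in problems of Bolza with general Lagrangians is characterized in terms of conjugate points and of an accessory problem.}

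\section{Introduction}\label{intro}

A function is {\em variationally convex} in the sense of Rockafellar \cite{R19} if, near a given point of its subdifferential graph, its subgradients and the corresponding function values are those of a convex minorant. The strong form of this property is tied to {\em tilt stability} of minimizers \cite{PR}. When imposed on an augmented objective, it gives the {\em variational sufficient condition} behind the local theory of augmented Lagrangians \cite{R23,BR}. In finite dimensions, these properties are now described by exact second-order tests \cite{G,KMP,KMPV,Rtests}.

The infinite-dimensional theory was started by Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP}, whose characterizations concern weakly sequentially lower semicontinuous functions on reflexive spaces. The second-order results of their sequel \cite{KKMP2}, like those for tilt stability in \cite{MN13}, concern prox-regular functions on Hilbert spaces. This leaves open what variational convexity means in the calculus of variations and optimal control, and how it can be recognized from the problem data. We answer these questions for the functionals
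\begin{equation}\label{phi}
\ph(u):=\int_\Omega f\big(\omega,u(\omega)\big)\,d\mu+G(u),
\end{equation}
where $\mu$ is nonatomic, $G$ is smooth, and $f$ is a normal integrand on which no convexity, smoothness, or prox-regularity is imposed.

The appropriate space turns out to be the nonreflexive space $L^1$. On $L^s$ with $1<s<\infty$, only convex integrands can give variationally convex functionals (Corollary~\ref{rigid}). On $L^1$, variational convexity is characterized in Theorem~\ref{main1}. Our main result, Theorem~\ref{main2}, is {\em pointbased}. It says that the strong form of variational convexity, and also tilt stability, is equivalent to two requirements. The first is that the Hamiltonian $f^*$ be of class ${\cal C}^{1,1}$ near the reference multiplier, with an integrable Lipschitz constant. The second is a Jacobi condition built from the Clarke generalized Hessian of $f^*$. After augmentation, a problem of Bolza with a general Lagrangian $L(t,x,\dot x)$ takes the form \eqref{phi}. This leads to a nonsmooth version of the classical sufficient conditions of Legendre, Weierstrass, and Jacobi that is {\em equivalent} to strong variational sufficiency (Theorems~\ref{bolza1} and \ref{bolza2}).

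The closest earlier work is of three kinds. First, second-order epi-derivatives and growth conditions for integral functionals are studied in \cite{Levy,LZ,WW}. These describe one fixed minimizer, while variational convexity requires uniformity over all nearby tilts; Example~\ref{ex} shows the difference. Second, Lipschitzian and full stability in optimal control are characterized in \cite{DM,MN14,QW} for smooth data under inequality or polyhedric control constraints. Third, sufficient conditions of Jacobi and Riccati type beyond the classical setting are given in \cite{CF,CZ,Z}, where the regularity of the Hamiltonian or of the Lagrangian is a hypothesis. Here this regularity is proved to be necessary. We know of no previous characterization of variational convexity or tilt stability for general integrands.

Section~\ref{prel} contains the definitions, the standing assumptions, and two consequences of nonatomicity. Section~\ref{sec:vc} characterizes variational convexity. The pointbased criteria are derived in Section~\ref{sec:point} and applied to problems of Bolza in Section~\ref{sec:bolza}. Unexplained terminology is that of \cite{M,RW}.

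\section{Preliminaries and Standing Assumptions}\label{prel}

Let $\ph\colon X\to\oR:=(-\infty,\infty]$ be a lower semicontinuous (l.s.c.) function on a Banach space. Open and closed balls are denoted by $B_\rho(u)$ and $\B_\rho(u)$. An element $u^*\in X^*$ is an {\em $\ve$-subgradient} of $\ph$ at $u\in\dom\ph$ if
\[
\liminf_{v\to u}\frac{\ph(v)-\ph(u)-\la u^*,v-u\ra}{\|v-u\|}\ge-\ve .
\]
The {\em limiting subdifferential} $\partial\ph(u)$ consists of the weak$^*$ limits of sequences of $\ve_j$-subgradients at points $u_j\to u$, where $\ph(u_j)\to\ph(u)$ and $\ve_j\downarrow0$. For $\sigma\ge0$, a subset of $X\times X^*$ is called {\em $\sigma$-monotone} if any two of its elements satisfy
\[
\la u_1^*-u_0^*,u_1-u_0\ra\ge\sigma\|u_1-u_0\|^2 .
\]

\begin{Definition}\label{def:vc}
The function $\ph$ is {\em variationally convex} at $\ou$ for $\ou^*\in\partial\ph(\ou)$ if there are a convex neighborhood $U\times V$ of $(\ou,\ou^*)$, a number $\ve>0$, and an l.s.c.\ convex function $\hph\colon X\to\oR$ such that $\hph\le\ph$ on $U$,
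\begin{equation}\label{vc}
\big\{(u,u^*)\in(U\times V)\cap\gph\partial\ph\;\big|\;\ph(u)<\ph(\ou)+\ve\big\}=(U\times V)\cap\gph\partial\hph,
\end{equation}
and $\ph(u)=\hph(u)$ for all pairs $(u,u^*)$ in this set. It is variationally convex {\em with modulus $\sigma\ge0$} if the set \eqref{vc} can be chosen $\sigma$-monotone.
\end{Definition}

For $\sigma=0$ this is the notion of \cite{KKMP,R19}. For $\sigma>0$ and $X=\R^n$, it is equivalent to variational strong convexity \cite{R19}. We use the formulation through monotonicity because no strongly convex function is bounded on a ball of $L^1$.

\begin{Definition}
A point $\ou$ is a {\em tilt-stable local minimizer} of $\ph$ with modulus $\kappa>0$ if there is $\rho>0$ such that, for all $q\in X^*$ near $0$, the function $\ph-q$ has a unique minimizer $u(q)$ on $\B_\rho(\ou)$, the mapping $u(\cdot)$ is $\kappa$-Lipschitzian, and $u(0)=\ou$.
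\end{Definition}

From now on, $(\Omega,{\cal A},\mu)$ is a complete, finite, nonatomic measure space. Unless stated otherwise, $X=L^1(\Omega;\R^m)$ and $X^*=L^\infty(\Omega;\R^m)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The argument $\omega$ is often omitted. We use the following standard facts.
\begin{itemize}
\item A product-measurable subset of $\Omega\times\R^d$ has a measurable projection to $\Omega$ and a measurable selection over this projection \cite[Theorems~III.22 and III.23]{CV}. All selections below are obtained in this way.
\item A function at which the integral of a normal integrand is finite minimizes this integral over $L^s$ if and only if it minimizes the integrand a.e.\ \cite[Theorem~14.60]{RW}.
\item Bounded uniformly integrable sequences in $L^1$ have weakly convergent subsequences. Moreover, $L^1$ has the {\em Dunford--Pettis property}: if $h_j\to h$ weakly in $L^1$ and $p_j\to p$ weakly in $L^\infty$, then $\la p_j,h_j\ra\to\la p,h\ra$; see \cite[Chapter~5]{AK}.
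\end{itemize}

In \eqref{phi}, the function $f\colon\Omega\times\R^m\to\oR$ is a {\em normal integrand}, i.e., it is product-measurable and l.s.c.\ in the second variable. We assume that $f(\omega,v)\ge-a(\omega)-c|v|$ for some integrable $a$ and constant $c$, so that $I_f(u):=\int f(\omega,u(\omega))\,d\mu$ is l.s.c.\ on $X$. We fix $\ou\in\dom I_f$ and assume that $G\colon X\to\R$ is continuous and of class ${\cal C}^2$ around $\ou$. Only the values of $G$ near $\ou$ matter. Typical examples of $G$ are a smooth terminal cost of a smooth control-affine system and an interaction energy with a bounded kernel.

The {\em Hamiltonian} and the set of its maximizers are
\[
H(\omega,p):=\sup_{v\in\R^m}\big\{\la p,v\ra-f(\omega,v)\big\},\qquad
M(\omega,p):=\big\{v\;\big|\;\la p,v\ra-f(\omega,v)=H(\omega,p)\big\}.
\]
Let $\Gamma$ be the set of all $(u,p)\in X\times X^*$ with $u(\omega)\in M(\omega,p(\omega))$ a.e. The next lemma, due to Chieu \cite{Chieu}, says that stationarity in $L^1$ is the maximum condition of Weierstrass and Pontryagin. We include its short proof.

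\begin{Lemma}\label{sub}
For $u$ near $\ou$, we have $u^*\in\partial\ph(u)$ if and only if $(u,u^*-\nabla G(u))\in\Gamma$.
\end{Lemma}
\begin{proof}
By the sum rule with a smooth term \cite[Proposition~1.107]{M}, we may take $G=0$. Let $p$ be an $\ve$-subgradient of $I_f$ at $u$, let $v\in\dom I_f$, and let $\ve'>\ve$. Split $\Omega$ into finitely many sets $A_i$ so small that the functions $w_i:=u+1_{A_i}(v-u)$ satisfy
\[
I_f(w_i)-I_f(u)-\la p,w_i-u\ra\ge-\ve'\|w_i-u\|.
\]
Summation over $i$ gives the same inequality with $v$ in place of $w_i$. Passing to the limit in the definition of $\partial I_f$, we see that $u$ minimizes $I_f-p$ on $X$ whenever $p\in\partial I_f(u)$. Hence $(u,p)\in\Gamma$. Conversely, if $(u,p)\in\Gamma$, then $u$ minimizes the proper function $I_f-p$, and so $p\in\partial I_f(u)$.
\end{proof}

A linear term can be included in $G$. We therefore assume that $0\in\partial\ph(\ou)$, consider variational convexity at $\ou$ for $0$, and put
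\[
\op:=-\nabla G(\ou),\qquad Q:=\nabla^2G(\ou)\colon X\to X^*.
\]
Let $\tf(\omega,\cdot)$ be the closed convex hull of $f(\omega,\cdot)$. Both $H$ and $\tf$ are normal integrands \cite[Theorem~14.50]{RW}. Since $\tf\ge f(\ou)+\la\op,\cdot-\ou\ra$, the {\em relaxed functional} $\psi:=I_{\tf}+G$ is proper and l.s.c. Its subgradients are described by Lemma~\ref{sub} with $\Gamma$ replaced by
\[
\tG:=\big\{(u,p)\in X\times X^*\;\big|\;u(\omega)\in\partial H(\omega,p(\omega))\ \text{a.e.}\big\}.
\]
As $M(p)=\{v\in\partial H(p)\mid f(v)=\tf(v)\}$, we have near $\ou$ that
\begin{equation}\label{relax}
\psi\le\ph,\qquad\gph\partial\ph\subset\gph\partial\psi,\qquad\psi=\ph\ \text{ on }\dom\partial\ph .
\end{equation}
Consequently, {\em if the two graphs in \eqref{relax} coincide near $(\ou,0)$, then variational convexity and tilt stability pass from $\psi$ to $\ph$ with the same moduli.}

The second lemma is a form of the classical chattering principle.

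\begin{Lemma}\label{chat}
Let $\cE$ be the sum of a continuous affine function and a continuous quadratic form on $L^1(\Omega;\R^d)$, and let $w_0,\ldots,w_N$ belong to this space. Suppose that $\cE(w')\ge0$ for every measurable $w'$ with $w'(\omega)\in\{w_0(\omega),\ldots,w_N(\omega)\}$ a.e. Then $\cE(w)\ge0$ whenever $w=\sum_i\lambda_iw_i$ with measurable functions $\lambda_i\ge0$ summing to one.
\end{Lemma}
\begin{proof}
By continuity we may suppose that the $\lambda_i$ are simple. Put $W:=\max_i|w_i|$. Split $\Omega$ into finitely many sets $A_j$ on which all $\lambda_i$ are constant and $\int_{A_j}W\,d\mu\le\ve$. Independently for each $j$, let $w'=w_i$ on $A_j$ with probability $\lambda_i$. The random functions $Z_j:=1_{A_j}(w'-w)$ are independent, have mean zero, and satisfy $\|Z_j\|\le2\int_{A_j}W\,d\mu$. If $\beta$ is the quadratic part of $\cE$, then
\[
0\le\mathbb E\,\cE(w')=\cE(w)+\sum_j\mathbb E\,\beta(Z_j)\le\cE(w)+4\ve\|\beta\|\,\|W\|_1 .
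\]
Letting $\ve\downarrow0$ completes the proof.
\end{proof}

\section{Second-Order Characterization of Variational Convexity}\label{sec:vc}

We start with two lemmas, which replace the weak compactness arguments of \cite{KKMP}. In both of them, $X$ is any Banach space and $\psi=F+G$, where $F$ is proper, l.s.c., and convex, $\nabla G$ is $\ell$-Lipschitzian around $\ou$, and $0\in\partial\psi(\ou)$. The first lemma is a local version of the usual proof of maximal monotonicity by approximate resolvents.

\begin{Lemma}\label{coin}
Let $\hph$ be an l.s.c.\ convex function with $0\in\partial\hph(\ou)$. If $\gph\partial\hph\subset\gph\partial\psi$ near $(\ou,0)$, then these graphs coincide near $(\ou,0)$.
\end{Lemma}
\begin{proof}
Let $(u,u^*)\in\gph\partial\psi$ and $\lambda:=\ell+1$. The function $\hph-u^*+\frac\lambda2\|\cdot-u\|^2$ is bounded below. Ekeland's principle and the convex sum rule give $(v_j,v_j^*)\in\gph\partial\hph$ and $n_j,e_j\in X^*$ such that, with $d_j:=\|v_j-u\|$,
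\[
v_j^*=u^*-\lambda n_j+e_j,\qquad\|n_j\|=d_j,\qquad\la n_j,v_j-u\ra=d_j^2,\qquad e_j\to0 .
\]
From $\la v_j^*,v_j-\ou\ra\ge0$ we get
\[
\lambda d_j^2\le\lambda d_j\|u-\ou\|+\big(\|u^*\|+\|e_j\|\big)\big(d_j+\|u-\ou\|\big),
\]
and so $\limsup d_j\le2(\|u-\ou\|+\|u^*\|/\lambda)$. Thus, if $(u,u^*)$ is close enough to $(\ou,0)$, the pairs $(v_j,v_j^*)$ are also close to $(\ou,0)$ for large $j$ and belong to $\gph\partial\psi$. The monotonicity of $\partial F$ then yields
\[
-\ell d_j^2\le\la v_j^*-u^*,v_j-u\ra\le-\lambda d_j^2+\|e_j\|d_j .
\]
Hence $d_j\to0$ and $v_j^*\to u^*$. Since $\gph\partial\hph$ is closed, it contains $(u,u^*)$.
\end{proof}

The finite-dimensional prototype of the second lemma, and the construction of $\hph$ in its proof, come from \cite{R19}; see also \cite{KKMP}.

\begin{Lemma}\label{growth}
Suppose that $\gph\partial\psi$ is $\sigma$-monotone near $(\ou,0)$, where $\sigma\ge0$. Then $\psi$ is variationally convex at $\ou$ for $0$ with modulus $\sigma$, and there is $\rho>0$ such that
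\begin{equation}\label{qg}
\psi(v)\ge\psi(u)+\la u^*,v-u\ra+\frac\sigma2\|v-u\|^2\quad\text{for all }v\in\B_\rho(\ou)
\end{equation}
whenever $(u,u^*)\in\gph\partial\psi\cap(B_\rho(\ou)\times B_\rho(0))$. If $\sigma>0$, then $\ou$ is a tilt-stable local minimizer of $\psi$ with modulus $1/\sigma$.
\end{Lemma}
\begin{proof}
Assume that $\ou=0$ and $\psi(0)=0$, and write $S_\ve:=\gph\partial\psi\cap(B_\ve(0)\times B_\ve(0))$. Fix $\ve>0$ such that $S_\ve$ is $\sigma$-monotone and $\nabla G$ is $\ell$-Lipschitzian on $B_\ve(0)$. On this ball we have $\psi\ge-\frac\ell2\|\cdot\|^2$.

We first show that, for small $\rho$, inequality \eqref{qg} holds for every pair $(u,u^*)\in B_\rho(0)\times B_\rho(0)$ such that $S_\ve\cup\{(u,u^*)\}$ is $\sigma$-monotone. Take $t\in(0,\rho)$ and $e\in X^*$ with $\|e\|\le1$, and consider on $\B_{3\rho}(0)$ the function
\[
\theta(v):=\psi(v)-\la u^*,v\ra-\frac\sigma2\la e,v-u\ra^2+t\|v-u\|+\frac\ve2\max\{\|v\|-\rho,0\}.
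\]
We have $\theta(0)\le\rho^2$. For $\|v\|\ge2\rho$ and small $\rho$, we have $\theta(v)\ge\ve\rho/2-(5\ell+3+8\sigma)\rho^2>2\rho^2$. Since $\theta$ is the sum of a convex function and a smooth one, Ekeland's principle gives a minimizing sequence $v_j\in B_{2\rho}(0)$ and subgradients $v_j^*\in\partial\psi(v_j)$ with
\[
v_j^*=u^*+\sigma\la e,v_j-u\ra e-t\,m_j-n_j+e_j,\qquad e_j\to0 .
\]
Here $\|m_j\|\le1$, $\la m_j,v_j-u\ra=\|v_j-u\|$, and $n_j$ is a subgradient at $v_j$ of the last term of $\theta$. That term is minimal at $u$, so $\la n_j,v_j-u\ra\ge0$. Also $\|n_j\|\le\ve/2$, and hence $(v_j,v_j^*)\in S_\ve$ for large $j$ provided that $(2+3\sigma)\rho<\ve/2$. Therefore
\[
\sigma\|v_j-u\|^2\le\la v_j^*-u^*,v_j-u\ra\le\sigma\|v_j-u\|^2-\big(t-\|e_j\|\big)\|v_j-u\|.
\]
Thus $v_j=u$ for large $j$, and $u$ minimizes $\theta$. Letting $t\downarrow0$ and taking the supremum over $e$ gives \eqref{qg}.

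Now let $\hph$ be the supremum of the affine functions $\psi(u)+\la u^*,\cdot-u\ra$ over $(u,u^*)\in S_\rho$. By \eqref{qg}, we have $\hph\le\psi$ on $\B_\rho(0)$. Moreover, each $(u,u^*)\in S_\rho$ satisfies $\hph(u)=\psi(u)\le\la u^*,u\ra$ and $u^*\in\partial\hph(u)$. Conversely, if $(u,u^*)\in\gph\partial\hph$, then $S_\rho\cup\{(u,u^*)\}$ is monotone. When this pair is close to the origin, the first step with $(\rho,0)$ in place of $(\ve,\sigma)$ shows that $u$ locally minimizes $\psi-u^*$, and so $u^*\in\partial\psi(u)$. This proves variational convexity with modulus $\sigma$.

Finally, let $\sigma>0$ and $\|q\|<\min\{\rho,\sigma\rho/4\}$. Since $\psi\ge\frac\sigma2\|\cdot\|^2$ on $\B_\rho(0)$, Ekeland's principle gives a minimizing sequence $v_j$ for $\psi-q$ on this ball such that $\|v_j\|\le\rho/2$, together with subgradients $v_j^*\in\partial\psi(v_j)$ converging to $q$. By $\sigma$-monotonicity, $\{v_j\}$ is a Cauchy sequence. Its limit $u(q)$ is a minimizer, so $(u(q),q)\in S_\rho$. It is the only minimizer by \eqref{qg}, and $u(\cdot)$ is $(1/\sigma)$-Lipschitzian by $\sigma$-monotonicity.
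\end{proof}

We return to the functional \eqref{phi} on $L^1$. The following {\em Weierstrass condition} says that relaxation creates no new maximizers of the Hamiltonian near $\op$:
\begin{itemize}
\item[\bf(W)] There is $\delta>0$ such that, for a.e.\ $\omega$, we have $M(\omega,p)=\partial H(\omega,p)$ for all $p\in B_\delta(\op(\omega))$.
\end{itemize}
Under (W), the graphs in \eqref{relax} coincide near $(\ou,0)$. A {\em variation} of $(u,p)\in\Gamma$ is a pair $(h,\pi)\in X\times X^*$ that is pointwise tangent to the graph of $M$, i.e., for a.e.\ $\omega$,
\[
\dist\big((p(\omega)+\tau\pi(\omega),\,u(\omega)+\tau h(\omega)),\ \gph M(\omega,\cdot)\big)=o(\tau)\quad\text{as }\tau\downarrow0 .
\]

\begin{Theorem}\label{main1}
For any $\sigma\ge0$, the following assertions are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is variationally convex at $\ou$ for $0$ with modulus $\sigma$.
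\item[\bf(ii)] Condition {\rm(W)} holds, and for all $(u,p)\in\Gamma$ near $(\ou,\op)$ we have
\begin{equation}\label{second}
\la\pi,h\ra+\la\nabla^2G(u)h,h\ra\ge\sigma\|h\|^2\quad\text{for every variation $(h,\pi)$ of $(u,p)$.}
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
The proof consists of three claims.

\claim{1}{Assertion {\bf(i)} implies {\rm(W)}, and also the $\sigma$-monotonicity of $\gph\partial\psi$ near $(\ou,0)$.}
By \eqref{vc} and \eqref{relax}, we have $\gph\partial\hph\subset\gph\partial\ph\subset\gph\partial\psi$ near $(\ou,0)$. Lemma~\ref{coin} shows that all three graphs coincide near this point. This gives the $\sigma$-monotonicity. It also gives $\delta>0$ such that every $(u,p)\in\tG$ with $\|u-\ou\|\le\delta$ and $\|p-\op\|\le\delta$ belongs to $\Gamma$.

Suppose that (W) fails for this $\delta$. On a set $A$ of positive measure, select $p(\omega)\in B_\delta(\op(\omega))$ and $u(\omega)\in\partial H(\omega,p(\omega))\setminus M(\omega,p(\omega))$. By nonatomicity we can shrink $A$, keeping its measure positive, so that $\int_A|u-\ou|\,d\mu\le\delta$. Extending $(u,p)$ by $(\ou,\op)$ outside $A$ gives a contradiction.

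\claim{2}{Assertion {\bf(i)} implies \eqref{second}.}
Multiplying $(h,\pi)$ by the characteristic function of $\{|h|\le N\}$ and letting $N\to\infty$ afterwards, we may assume that $h$ is bounded. Let $(p_\tau,u_\tau)$ be a measurable selection of the points of the closed set $\gph M(\omega,\cdot)$ nearest to $(p+\tau\pi,u+\tau h)$. The quotients $(p_\tau-p)/\tau$ and $(u_\tau-u)/\tau$ are uniformly bounded and converge a.e.\ to $\pi$ and $h$. For small $\tau$, Claim~1 gives
\[
\la p_\tau-p+\nabla G(u_\tau)-\nabla G(u),u_\tau-u\ra\ge\sigma\|u_\tau-u\|^2 .
\]
Division by $\tau^2$ and dominated convergence yield \eqref{second}.

\claim{3}{Assertion {\bf(ii)} implies that $\gph\partial\psi$ is $\sigma$-monotone near $(\ou,0)$.}
We join two points of the graph by a segment in Minty's parametrization, a device familiar from Hilbert spaces. To keep the path within a neighborhood in $L^1\times L^\infty$, we use a weight that depends on the two points.

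Let $(u_0,p_0),(u_1,p_1)\in\tG$ lie within a small distance $\alpha$ of $(\ou,\op)$, with $D:=\|u_1-u_0\|>0$. Choose $e\in X^*$ with $\|e\|=1$ and $\la e,u_1-u_0\ra=D$. The mapping $K(u):=\nabla G(u)-\sigma\la e,u\ra e$ is Lipschitzian around $\ou$ with a constant $\ell>0$ independent of $e$. We must show that
\begin{equation}\label{goal}
\la p_1-p_0+K(u_1)-K(u_0),u_1-u_0\ra\ge0 .
\end{equation}
Define the positive weight
\[
w:=\frac1{4\ell}\Big(\frac{|u_1-u_0|}{D}+\frac1{\mu(\Omega)}\Big),\qquad\text{so that}\qquad\int w\,d\mu=\frac1{2\ell}.
\]
For $z\in\R^m$, let $R(\omega,z)$ be the unique vector $v$ with $z-v\in\partial\tf(\omega,u_0(\omega)+w(\omega)v)$. Being the resolvent of a maximal monotone mapping, $R(\omega,\cdot)$ is nonexpansive, and it vanishes at $p_0(\omega)$. Hence $R$ acts nonexpansively on $L^\infty$, and
\[
z\mapsto\big(u_0+wR(z),\,z-R(z)\big)
\]
maps $L^\infty$ into $\tG$. It sends $z_0:=p_0$ to $(u_0,p_0)$ and $z_1:=p_1+(u_1-u_0)/w$ to $(u_1,p_1)$. Note that
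\[
d:=\|z_1-z_0\|\le\|p_1-p_0\|+4\ell D\le(2+8\ell)\alpha .
\]

For small $\alpha$, the mapping $N(z):=K(u_0+wR(z))$ is $\frac12$-Lipschitzian on $\B_{3d}(z_0)\subset L^\infty$. Put $b:=z_1+N(z_1)-z_0-N(z_0)$, so that $\|b\|\le3d/2$. By the contraction principle, for each $s\in[0,1]$ the equation
\begin{equation}\label{path}
z_s+N(z_s)=z_0+N(z_0)+sb
\end{equation}
has a unique solution in this ball. These solutions form a Lipschitzian path from $z_0$ to $z_1$. Put
\[
v_s:=R(z_s),\qquad u_s:=u_0+wv_s,\qquad p_s:=z_s-v_s .
\]
The pairs $(u_s,p_s)$ stay within a fixed multiple of $\alpha$ from $(\ou,\op)$. Thus, for small $\alpha$, they belong to $\Gamma$ by (W), and \eqref{second} applies to them.

Choose representatives of $z_s$ for rational $s$ and extend them by continuity in $s$. Then, for a.e.\ $\omega$, the functions $s\mapsto v_s(\omega)$ and $s\mapsto p_s(\omega)$ are Lipschitzian with a constant independent of $\omega$, and the curve $(p_s(\omega),u_s(\omega))$ lies in $\gph M(\omega,\cdot)$. By Fubini's theorem, for a.e.\ $s$ the derivatives $\dot v_s$ and $\dot p_s$ exist a.e.\ in $\Omega$. For such $s$, dominated convergence shows that $\dot v_s$, $\dot p_s$, and $\dot u_s=w\dot v_s$ are also derivatives in $L^1$. Moreover, $(\dot u_s,\dot p_s)$ is a variation of $(u_s,p_s)$.

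Differentiating \eqref{path} gives $b-\dot v_s=\dot p_s+\nabla K(u_s)\dot u_s$. Hence, by \eqref{second},
\[
\int w\,\la b-\dot v_s,\dot v_s\ra\,d\mu=\la\dot p_s+\nabla^2G(u_s)\dot u_s,\dot u_s\ra-\sigma\la e,\dot u_s\ra^2\ge0 .
\]
Integrate over $s\in[0,1]$. Since $\int_0^1\dot v_s\,ds=v_1$ and the function $v\mapsto\la b-v,v\ra$ is concave, Jensen's inequality gives $\int w\la b-v_1,v_1\ra\,d\mu\ge0$. This is exactly \eqref{goal}.

\medskip
Claims~1 and 2 prove {\bf(i)}$\Longrightarrow${\bf(ii)}. Claim~3, Lemma~\ref{growth}, and the observation after \eqref{relax} prove the converse.
\end{proof}

If $G$ is convex, then \eqref{second} holds with $\sigma=0$ because $M(\omega,\cdot)$ is monotone. In that case variational convexity is equivalent to (W) alone. Consider, for instance, the sparsity integrand on $\R$ given by $f(0)=0$ and $f(v)=1+v^2/2$ for $v\ne0$. Here $H(p)=\max\{0,p^2/2-1\}$, and (W) means that $|\op|$ is essentially bounded away from $\sqrt2$. No such nonconvex example exists in reflexive Lebesgue spaces.

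\begin{Corollary}\label{rigid}
Let $1<s<\infty$, and drop the assumption $0\in\partial\ph(\ou)$. If the restriction of $\ph$ to $L^s(\Omega;\R^m)$ is variationally convex at $\ou\in L^s$ for some subgradient $\ou^*$, then $f(\omega,\cdot)$ is convex for a.e.\ $\omega$.
\end{Corollary}
\begin{proof}
Let $s'$ be the conjugate exponent. Take $(u,u^*)\in\gph\partial\hph$ near $(\ou,\ou^*)$, and put $p:=u^*-\nabla G(u)\in L^{s'}$. The point $u$ locally minimizes $\ph-u^*$. Hence, for some constant $\ell$ and all $w$ near $u$ in $L^s$,
\[
I_f(w)-I_f(u)-\la p,w-u\ra\ge-\ell\|w-u\|_1^2 .
\]
Summing over fine partitions as in Lemma~\ref{sub} gives $u\in M(p)$ a.e. In particular, $\ou\in M(\op)$ a.e.\ for $\op:=\ou^*-\nabla G(\ou)$, and so $I_{\tf}$ is proper and l.s.c.\ on $L^s$.

Apply Lemma~\ref{coin} in $L^s$ to $\hph-\ou^*$ and $\psi-\ou^*$. It follows that every pair $(u,p)$ near $(\ou,\op)$ in $L^s\times L^{s'}$ with $u\in\partial H(p)$ a.e.\ satisfies $u\in M(p)$ a.e. Since $s'<\infty$, the selection argument in Claim~1 above now works without any bound on $|p-\op|$. Thus, for a.e.\ $\omega$, we have $f=\tf$ on $\dom\partial\tf$, which contains the relative interior of $\dom\tf$. Approaching any $v\in\dom\tf$ along a segment from this relative interior, we get $f(v)\le\tf(v)$ by lower semicontinuity. Hence $f=\tf$.
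\end{proof}

\section{Pointbased Characterizations via Generalized Hessians of the Hamiltonian}\label{sec:point}

For positive moduli, the neighborhood test of Theorem~\ref{main1} can be replaced by a test at the reference point. The role of the strengthened {\em Legendre and Weierstrass conditions} is played by the following property:
\begin{itemize}
\item[\bf(L)] There are $\delta>0$ and an integrable function $k>0$ such that, for a.e.\ $\omega$, the function $H(\omega,\cdot)$ is finite and differentiable on $B_\delta(\op(\omega))$, and its gradient is $k(\omega)$-Lipschitzian there.
\end{itemize}
Condition (L) implies (W). Indeed, if $H$ is finite around $p$, then $f-\la p,\cdot\ra$ is coercive, and so $\emptyset\ne M(p)\subset\partial H(p)=\{\nabla H(p)\}$.

Assume (L). Let $\cB^0(\omega)$ be the set of limits of the Hessians $\nabla^2H(\omega,p)$ as $p\to\op(\omega)$ through points of differentiability of $\nabla H(\omega,\cdot)$. Its convex hull $\cB(\omega)$ is the {\em Clarke generalized Hessian} of $H(\omega,\cdot)$ at $\op(\omega)$ \cite{C,HSN}. It is a nonempty compact set of symmetric positive-semidefinite matrices of norm at most $k(\omega)$.

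For $0<\alpha<\delta$, let $\cB_\alpha(\omega)$ be the closed convex hull of all Hessians at points of $B_\alpha(\op(\omega))$. The mean value theorem \cite[Proposition~2.6.5]{C} gives
\begin{equation}\label{mvt}
\nabla H(p_1)-\nabla H(p_0)\in\cB_\alpha\,(p_1-p_0)\quad\text{for all }p_0,p_1\in B_\alpha(\op).
\end{equation}
Differentiability of $\nabla H$ can be expressed through countably many difference quotients. Hence $\nabla^2H$ is product-measurable on a product-measurable set, and the multifunctions $\cB^0,\cB,\cB_\alpha$ are measurable. By compactness and dominated convergence,
\begin{equation}\label{dalpha}
d_\alpha:=\max_{B\in\cB_\alpha}\dist(B,\cB)\to0\quad\text{a.e.\ and in $L^1$ as }\alpha\downarrow0 .
\end{equation}

On the primal side, we use the following version of Rockafellar's {\em strict second subderivative} \cite{Rtests}:
\begin{equation}\label{strict}
d_*^2f(\omega,h):=\liminf_{\substack{p\to\op(\omega),\ v\in M(\omega,p)\\ \tau\downarrow0,\ h'\to h}}\frac{f(\omega,v+\tau h')-f(\omega,v)-\tau\la p,h'\ra}{\tau^2/2}.
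\end{equation}
It is nonnegative and l.s.c.\ in $h$, and it vanishes at $h=0$. Let $\gamma(\omega,\cdot)$ be its closed convex hull, and define the {\em accessory functional}
\[
\cQ(h):=\int_\Omega\gamma\big(\omega,h(\omega)\big)\,d\mu+\la Qh,h\ra,\qquad h\in X .
\]

\begin{Lemma}\label{gamma}
Under {\rm(L)}, for a.e.\ $\omega$ and all $h\in\R^m$ we have
\begin{align*}
\gamma(h)&=\sup_{\pi\in\R^m}\Big\{2\la\pi,h\ra-\max_{B\in\cB}\la B\pi,\pi\ra\Big\}\\
&=\min\big\{\la B\pi,\pi\ra\;\big|\;B\in\cB,\ B\pi=h\big\}
=\min\big\{|\zeta|^2\;\big|\;B\in\cB,\ B^{1/2}\zeta=h\big\},
\end{align*}
where $\min\emptyset=\infty$. In particular, $\gamma$ is a normal integrand and $\gamma(h)\ge|h|^2/k$.
\end{Lemma}
\begin{proof}
For $p$ near $\op$, $v=\nabla H(p)$, and small $\tau>0$, the definition of $H$ gives
\[
\frac{H(p+\tau\pi)-H(p)-\tau\la\pi,v\ra}{\tau^2/2}=\max_{h}\Big\{2\la\pi,h\ra-\frac{f(v+\tau h)-f(v)-\tau\la p,h\ra}{\tau^2/2}\Big\}.
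\]
Let $p\to\op$ and $\tau\downarrow0$. The upper limit of the left-hand side is at most $\max_{B\in\cB}\la B\pi,\pi\ra$ by \eqref{mvt} and \eqref{dalpha}. Taking points $p$ at which the Hessian exists shows that it equals this number.

The maximum on the right is attained at $h=(\nabla H(p+\tau\pi)-v)/\tau$, and $|h|\le k|\pi|$. By this bound, the upper limit of the right-hand side is $\sup_h\{2\la\pi,h\ra-d_*^2f(h)\}$. Biconjugation now yields the first formula.

Since $\cB$ is compact and convex, the minimax theorem gives
\[
\gamma(h)=\min_{B\in\cB}\,\sup_\pi\big\{2\la\pi,h\ra-\la B\pi,\pi\ra\big\}.
\]
The inner supremum is infinite unless $h=B\pi$ for some $\pi$. In that case it equals $\la B\pi,\pi\ra=\min\{|\zeta|^2\mid B^{1/2}\zeta=h\}$, which proves the other two formulas.
\end{proof}

If $B$ is a measurable selection of $\cB$, then multiplication by $B^{1/2}$ maps $L^2$ into $L^1$ and $L^\infty$ into $L^2$. Hence $K_B:=B^{1/2}QB^{1/2}$ is a bounded self-adjoint operator on $L^2(\Omega;\R^m)$. It is {\em compact}. Indeed, if $\zeta_j\to0$ weakly in $L^2$, then $\|K_B\zeta_j\|_2^2=\la QB^{1/2}\zeta_j,B^{1/2}K_B\zeta_j\ra\to0$ by the Dunford--Pettis property.

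We can now state the main result of the paper.

\begin{Theorem}\label{main2}
The following assertions are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is variationally convex at $\ou$ for $0$ with some modulus $\sigma>0$.
\item[\bf(ii)] $\ou$ is a tilt-stable local minimizer of $\ph$.
\item[\bf(iii)] Condition {\rm(L)} holds, and $\cQ(h)>0$ for every nonzero $h\in X$.
\item[\bf(iv)] Condition {\rm(L)} holds, and the operator $I+K_B$ is positive-definite for every measurable selection $B$ of the Clarke generalized Hessian $\cB$.
\end{itemize}
In this case, the supremum of the moduli in {\bf(i)} is
\[
\sigma_0:=\inf\big\{\cQ(h)\;\big|\;\|h\|=1\big\}\in(0,\infty],
\]
and the infimum of the moduli in {\bf(ii)} is $1/\sigma_0$.
\end{Theorem}
\begin{proof}
We proceed in five claims.

\claim{1}{Assertion {\bf(i)} holds with modulus $\sigma$ if and only if {\bf(ii)} holds with modulus $1/\sigma$.}
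The ``only if'' part follows from Claim~1 in the proof of Theorem~\ref{main1}, Lemma~\ref{growth}, and the observation after \eqref{relax}.

Conversely, let $u(q)$ be the $\kappa$-Lipschitzian minimizer of $\ph-q$ on $\B_\rho(\ou)$, and put
\[
\chi(q):=\sup\big\{\la q,v\ra-\ph(v)\;\big|\;v\in\B_\rho(\ou)\big\}.
\]
Near $0$, the convex function $\chi$ has the continuous subgradient selection $u(\cdot)$, so it is differentiable there with $\nabla\chi=u(\cdot)$. Let $\hph$ be the restriction of $\chi^*$ to $X$. Then $\hph\le\ph$ on $\B_\rho(\ou)$ and $\hph^*=\chi$. For small $q$, the inclusion $q\in\partial\hph(v)$ therefore means that $v=u(q)$. In that case $\hph(v)=\ph(v)\le\ph(\ou)+\la q,v-\ou\ra$ and $q\in\partial\ph(v)$. By \eqref{relax} and Lemma~\ref{coin}, the graphs of $\partial\hph$, $\partial\ph$, and $\partial\psi$ coincide near $(\ou,0)$. Hence $\ph$ is variationally convex.

The modulus is obtained by the standard cocoercivity argument. Let $q_0,q_1$ be small, and put $u_i:=u(q_i)$ and $D:=\|u_1-u_0\|$. Choose a unit vector $e\in X^*$ with $\la e,u_1-u_0\ra=D$, and put $q:=q_1-(D/\kappa)e$. Then
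\[
\chi(q_0)+\la q-q_0,u_0\ra\le\chi(q)\le\chi(q_1)+\la q-q_1,u_1\ra+\frac{D^2}{2\kappa}.
\]
It follows that $\chi(q_1)-\chi(q_0)-\la q_1-q_0,u_0\ra\ge D^2/(2\kappa)$. Adding the same inequality with the indices exchanged gives $\la q_1-q_0,u_1-u_0\ra\ge D^2/\kappa$.

\claim{2}{Assertion {\bf(i)} implies {\rm(L)}.}
We first remove the term $G$. Take $(u_0,p_0),(u_1,p_1)\in\tG$ within a small distance $\alpha$ of $(\ou,\op)$, and put $h:=u_1-u_0$. Exchange the values of the two pairs on a measurable set $A$. This gives two pairs in $\tG$ within distance $2\alpha$ of $(\ou,\op)$. The exchange replaces $h$ by $h':=(1-2\cdot1_A)h$, and it changes neither $\|h\|$ nor $\la p_1-p_0,h\ra$.

For small $\alpha$ we have $\|\nabla^2G-Q\|\le\sigma/2$ on $\B_{2\alpha}(\ou)$. The local $\sigma$-monotonicity of $\gph\partial\psi$ then gives
\[
\la p_1-p_0,h\ra-\frac\sigma2\|h\|^2+\la Qh',h'\ra\ge0\quad\text{whenever }h'(\omega)\in\{h(\omega),-h(\omega)\}\text{ a.e.}
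\]
By Lemma~\ref{chat}, this inequality also holds for $h'=0$. Thus $\tG$ is $(\sigma/2)$-monotone near $(\ou,\op)$.

Apply Lemma~\ref{growth} to the convex function $I_{\tf}-\op$. For each $p$ near $\op$, the function $I_{\tf}-p$ has a unique minimizer $u(p)$ on a ball around $\ou$, and $u(\cdot)$ is $(2/\sigma)$-Lipschitzian. This minimizer is interior, so by convexity it is the unique global one. In other words, $u(p)$ is the only function with $(u(p),p)\in\tG$.

In particular, $H(p)=\la p,u(p)\ra-\tf(u(p))$ is integrable for each such $p$. Apply this with $p-\op$ equal to each vertex of a small cube centered at the origin of $\R^m$. By convexity and the bound $H(p)\ge\la p,\ou\ra-f(\ou)$, the function $|H(\omega,\op(\omega)+\cdot)|$ has an integrable bound on the cube. Consequently, for small $\delta>0$, the sets $\partial H(\omega,p)$ with $p\in\B_\delta(\op(\omega))$ are nonempty and bounded by one integrable function. Define
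\[
k_j(\omega):=2^j\max\big\{|v-v'|\;\big|\;v\in\partial H(\omega,p),\ v'\in\partial H(\omega,p'),\ p,p'\in\B_\delta(\op(\omega)),\ |p-p'|\le2^{-j}\big\}.
\]
A measurable selection $(p,p',v,v')$ of maximizers satisfies $v=u(p)$ and $v'=u(p')$. Hence $\int k_j\,d\mu\le2/\sigma$. Inserting the midpoint of $p$ and $p'$ shows that $k_j\le k_{j+1}$. Therefore $k:=1+\sup_jk_j$ is integrable.

Finally, take any $p,p'\in\B_\delta(\op(\omega))$, $v\in\partial H(p)$, and $v'\in\partial H(p')$. Subdividing the segment $[p,p']$ gives $|v-v'|\le k(\omega)(|p-p'|+2^{-j})$ for all $j$. So $\partial H(\omega,\cdot)$ is single-valued and $k(\omega)$-Lipschitzian on this ball, which is (L).

\claim{3}{If {\bf(i)} holds with modulus $\sigma$, then $\cQ(h)\ge\sigma\|h\|^2$ for all $h\in X$.}
Fix $\pi,e\in X^*$ with $\|e\|\le1$. For integrable matrix functions $B$, put
\[
\cE(B):=\la\pi,B\pi\ra+\la QB\pi,B\pi\ra-\sigma\la e,B\pi\ra^2 .
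\]
Let $B$ be a selection of $\cB^0$. Select $p_j$ such that $|p_j-\op|<1/j$, the Hessian $B_j:=\nabla^2H(p_j)$ exists, and $|B_j-B|<1/j$ a.e. Then $u_j:=\nabla H(p_j)\to\ou$ in $X$, and $(B_j\pi,\pi)$ is a variation of $(u_j,p_j)\in\Gamma$. Passing to the limit in \eqref{second} gives $\cE(B)\ge0$.

By Carath\'eodory's theorem, every selection of $\cB$ is a convex combination, with measurable weights, of finitely many selections of $\cB^0$. Hence Lemma~\ref{chat} gives $\cE(B)\ge0$ for all selections $B$ of $\cB$.

Now let $\cQ(h)<\infty$. By Lemma~\ref{gamma}, we can select $B\in\cB$ and $\pi$ with $h=B\pi$ and $\gamma(h)=\la B\pi,\pi\ra$ a.e. Apply the inequality just proved to $1_{\{|\pi|\le N\}}\pi$, let $N\to\infty$, and take the supremum over $e$. This proves the claim.

\claim{4}{Assertions {\bf(iii)} and {\bf(iv)} are equivalent, and they imply that $\sigma_0>0$.}
For a selection $B$ of $\cB$, a function $\zeta\in L^2$, and $h:=B^{1/2}\zeta$, Lemma~\ref{gamma} gives
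\begin{equation}\label{KB}
\la(I+K_B)\zeta,\zeta\ra=\|\zeta\|_2^2+\la Qh,h\ra\ge\cQ(h).
\end{equation}
Under {\bf(iii)}, the left-hand side is thus positive if $h\ne0$, and it equals $\|\zeta\|_2^2$ if $h=0$. This gives {\bf(iv)}. Conversely, every $h$ with $\cQ(h)<\infty$ has such a representation with equality in \eqref{KB}, so {\bf(iv)} gives {\bf(iii)}.

Suppose that {\bf(iii)} holds, $\|h_j\|=1$, and $\limsup\cQ(h_j)\le0$. Then the integrals $\int\gamma(h_j)\,d\mu$ are bounded. Since $\gamma(h)\ge|h|^2/k$, we have
\begin{equation}\label{ui}
\Big(\int_A|h_j|\,d\mu\Big)^2\le\int_Ak\,d\mu\int_\Omega\gamma(h_j)\,d\mu\quad\text{for all }A\in{\cal A}.
\end{equation}
So $\{h_j\}$ is uniformly integrable, and we may assume that it converges weakly to some $h$. The Dunford--Pettis property gives $\la Qh_j,h_j\ra\to\la Qh,h\ra$. The integral of $\gamma$ is convex and l.s.c., hence weakly l.s.c. Thus $\cQ(h)\le0$, and so $h=0$. It follows that $\int\gamma(h_j)\,d\mu\to0$, which contradicts \eqref{ui} with $A=\Omega$.

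\claim{5}{If {\rm(L)} holds and $0<\sigma<\sigma_0$, then {\bf(i)} holds with modulus $\sigma$.}
Fix $\sigma'\in(\sigma,\sigma_0)$ and put $c:=\|Q\|+\sigma'$. Take $(u_0,p_0),(u_1,p_1)\in\tG$ with $\|p_i-\op\|<\alpha<\delta$, and put $h:=u_1-u_0$ and $\pi:=p_1-p_0$. By \eqref{mvt}, we have $h=B\pi$ for a selection $B$ of $\cB_\alpha$. Choose a selection $B'$ of $\cB$ with $|B-B'|\le d_\alpha$, and set
\[
\zeta:=B^{1/2}\pi,\qquad h':=(B')^{1/2}\zeta .
\]
Then $\|\zeta\|_2^2=\la\pi,h\ra$. The matrix inequality $|B^{1/2}-(B')^{1/2}|\le|B-B'|^{1/2}$ gives
\[
\|h-h'\|^2\le\|d_\alpha\|_1\,\la\pi,h\ra .
\]
If $\la\pi,h\ra\ge c\|h\|^2$, then $\la\pi,h\ra+\la Qh,h\ra\ge\sigma'\|h\|^2$. Otherwise $\|h-h'\|\le\ve_\alpha\|h\|$ with $\ve_\alpha:=(c\|d_\alpha\|_1)^{1/2}$, while \eqref{KB} gives $\la\pi,h\ra+\la Qh',h'\ra\ge\cQ(h')\ge\sigma'\|h'\|^2$. In both cases,
\[
\la\pi,h\ra+\la Qh,h\ra\ge\big(\sigma'-c\,\ve_\alpha(2+\ve_\alpha)\big)\|h\|^2 .
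\]
By \eqref{dalpha} and the continuity of $\nabla^2G$, the set $\gph\partial\psi$ is therefore $\sigma$-monotone near $(\ou,0)$. Since (L) implies (W), the claim follows from Lemma~\ref{growth} and the observation after \eqref{relax}.

\medskip
The five claims together give all the equivalences and both formulas for the moduli.
\end{proof}

In finite dimensions, the corresponding tests involve no convexification \cite{G,KMPV,Rtests}. Here the convex hull in the definition of $\gamma$ cannot be omitted. A related convexifying effect for normal cones in Lebesgue spaces was found in \cite{MW}.

\begin{Example}\label{ex}
Let $\Omega=[0,1]$, $m=2$, $\ou=0$, and $x(t):=\int_0^tu$. Define
\[
f(v):=\tfrac12|v|^2+\tfrac12|v_1v_2|,\qquad G(u):=\tfrac12\int_0^1x_2(t)^2\,dt-\tfrac38x_1(1)^2 .
\]
Then $\ph(u)\ge\frac18\|u\|_2^2$, so $0$ is a global minimizer with quadratic growth. The integrand is the maximum of the two strongly convex quadratics $\frac12(|v|^2\pm v_1v_2)$. Hence (L) holds, and
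\[
d_*^2f(h)=|h|^2-|h_1h_2|=\tfrac34h_1^2+\big(|h_2|-\tfrac12|h_1|\big)^2 .
\]
With $\xi(t):=\int_0^th$, the expression $\int d_*^2f(h)\,dt+\la Qh,h\ra$ is the sum of the nonnegative terms
\[
\tfrac34\Big(\int_0^1h_1^2\,dt-\xi_1(1)^2\Big),\qquad\int_0^1\big(|h_2|-\tfrac12|h_1|\big)^2dt,\qquad\int_0^1\xi_2^2\,dt .
\]
The last two vanish together only for $h=0$, so this expression is positive for all $h\ne0$. However, averaging the vectors $(1,\pm\frac12)$ gives $\gamma(1,0)\le\frac34$. Thus $\cQ(h)\le0$ for the constant function $h=(1,0)$, and the minimizer is not tilt-stable.
\end{Example}

\section{Variational Sufficiency in Problems of Bolza}\label{sec:bolza}

Let $L\colon[0,T]\times\R^n\times\R^n\to\oR$ be a normal integrand, let $g\in{\cal C}^2(\R^n)$, and let $Z\subset\R^n$ be a linear subspace. Given $\ox\in W^{1,1}$ with $L(\cdot,\ox,\dot\ox)$ integrable, consider the problem
\[
\text{minimize }\ {\cal J}(x):=\int_0^TL\big(t,x(t),\dot x(t)\big)\,dt+g\big(x(T)\big)\quad\text{subject to }\ x(0)=\ox(0),\ x(T)\in\ox(T)+Z .
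\]
Since $L$ may take the value $\infty$, this covers differential inclusions and nonlinear control systems. For an arc $\op\in W^{1,1}$ and $r\ge0$, define the {\em augmented excess function}
\[
f_r(t,z,v):=L(t,\ox+z,\dot\ox+v)-L(t,\ox,\dot\ox)-\la\dot\op,z\ra-\la\op,v\ra+\frac r2|z|^2 .
\]
We assume that $(\ox,\op)$ is an {\em extremal} in the sense that
\begin{equation}\label{extremal}
f_r\ge0\ \text{ for some }r>0,\qquad\nu:=-\op(T)-\nabla g(\ox(T))\in Z^\perp ,
\end{equation}
and we consider only those $r>0$ for which $f_r\ge0$. The first requirement combines the Weierstrass condition with a proximal form of the Euler--Lagrange inclusion. The second is transversality.

Perturb the state by a function $y$ as in \cite{R70}, and augment the problem as in \cite{R23}. With $P$ denoting the orthogonal projection onto $Z^\perp$, this gives the functional
\begin{align*}
\ph_r(\xi,y):={}&\int_0^T\Big[L(t,\ox+\xi+y,\dot\ox+\dot\xi)-\la\dot\op,y\ra+\frac r2|y|^2\Big]dt\\
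&+g\big(\ox(T)+\xi(T)\big)+\la\nu,\xi(T)\ra+\frac r2|P\xi(T)|^2,
\end{align*}
where $\xi\in W^{1,1}$, $\xi(0)=0$, and $y\in L^1$. Note that $\ph_r(\xi,0)={\cal J}(\ox+\xi)$ whenever $\ox+\xi$ is feasible. Following the finite-dimensional pattern of \cite{R23}, we say that the {\em strong variational sufficient condition} holds if, for all large $r$, the function $\ph_r$ is variationally convex at $0$ for $0$ with a positive modulus.

The linear isomorphism $(\xi,y)\mapsto(z,v):=(\xi+y,\dot\xi)$ identifies the domain space of $\ph_r$ with $L^1([0,T];\R^{2n})$. Integration by parts gives $\ph_r=I_{f_r}+G_r$, where $\xi(t)=\int_0^tv$ and, up to an additive constant,
\[
G_r(z,v)=g\big(\ox(T)+\xi(T)\big)-\la\nabla g(\ox(T)),\xi(T)\ra+\frac r2|P\xi(T)|^2+\frac r2\int_0^T\big(|\xi|^2-2\la z,\xi\ra\big)dt .
\]
The function $G_r$ is of class ${\cal C}^2$ on $L^1$, and $\nabla G_r(0)=0$. Thus $\ph_r$ has the form \eqref{phi}, with the reference pair at the origin. By Lemma~\ref{sub}, the inequality $f_r\ge0$ expresses the stationarity condition $0\in\partial\ph_r(0)$.

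Let $H_r$, $M_r$, $Q_r$, $\gamma_r$, and $\cQ_r$ be the objects of the previous sections for $\ph_r$, and put $A_r:=\nabla^2g(\ox(T))+rP$. Direct computation shows that
\begin{equation}\label{Qr}
-Q_r(z,v)=(r\xi,\pi),\qquad\text{where}\quad\dot\pi=r(\xi-z),\quad\pi(T)=-A_r\xi(T).
\end{equation}
Define the {\em augmented Hamiltonian}
\[
\cH_r(t,\xi,\pi):=\sup_{z,v}\Big\{\la\pi,v\ra-f_0(t,z,v)-\frac r2|z-\xi|^2\Big\}=H_r(t,r\xi,\pi)-\frac r2|\xi|^2 .
\]
We call $\cH_r$ {\em regular} if, on a ball around the origin independent of $t$, it is finite and has a Lipschitzian gradient whose constant is integrable in $t$. This is condition (L) for $f_r$. In that case, let $\partial^2\cH_r(t)$ be its Clarke generalized Hessian at the origin. A number $c\in[0,T)$ is a {\em conjugate point at level $r$} if the {\em Jacobi inclusion}
\begin{equation}\label{jacobi}
(-\dot\pi,\dot\xi)\in\partial^2\cH_r(t)\,(\xi,\pi)\ \text{ a.e.\ on }[c,T],\qquad\xi(c)=0,\quad\pi(T)=-A_r\xi(T)
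\end{equation}
has an absolutely continuous solution with $\xi\not\equiv0$.

\begin{Theorem}\label{bolza1}
For each $r$ satisfying \eqref{extremal}, the following assertions are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph_r$ is variationally convex at $0$ for $0$ with a positive modulus.
\item[\bf(ii)] The origin is a tilt-stable local minimizer of $\ph_r$.
\item[\bf(iii)] $\cH_r$ is regular, and there is no conjugate point at level $r$.
\end{itemize}
Each of them implies that $\ox$ is a strict local minimizer of the Bolza problem with respect to the uniform norm.
\end{Theorem}
\begin{proof}
By Theorem~\ref{main2}, it suffices to compare the absence of conjugate points with the positivity conditions of that theorem when $\cH_r$ is regular. Put $h:=(\xi-\dot\pi/r,\dot\xi)$ on $[c,T]$ and $h:=0$ on $[0,c)$. In view of \eqref{Qr} and the formula relating $\cH_r$ to $H_r$, system \eqref{jacobi} is equivalent to
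\begin{equation}\label{jac2}
h=-BQ_rh\ \text{ on }[c,T],\qquad h=0\ \text{ on }[0,c)
\end{equation}
for a measurable selection $B$ of the Clarke generalized Hessian of $H_r$ at the origin. If $h\ne0$ solves \eqref{jac2}, then Lemma~\ref{gamma} gives $\int\gamma_r(h)\,dt\le-\la Q_rh,h\ra$, i.e., $\cQ_r(h)\le0$.

Conversely, suppose that $I+K_B$ is not positive-definite for some selection $B$. Since $K_B$ is compact, the operators $1_{[c,T]}K_B1_{[c,T]}$ depend continuously on $c$ in norm. The minimum of their spectrum is at most $-1$ for $c=0$, and it is $0$ for $c=T$. So $-1$ is an eigenvalue for some $c\in[0,T)$. If $\zeta$ is a corresponding eigenvector, then $h:=B^{1/2}\zeta$ solves \eqref{jac2}, and $\la Q_rh,h\ra=-\|\zeta\|_2^2\ne0$. The latter forces $\xi\not\equiv0$, and thus $c$ is a conjugate point.

For the last assertion, let $\ox+\xi$ be feasible and put $h:=(\xi,\dot\xi)\ne0$. If $\|h\|\le\rho$ for a suitable $\rho>0$, then ${\cal J}(\ox+\xi)>{\cal J}(\ox)$ by {\bf(ii)}. Suppose that $\|h\|>\rho$. Condition (L) gives $H_r(t,\cdot)\le k(t)|\cdot|^2/2$ on $B_\delta(0)$, and hence $f_r(t,\cdot)\ge s|\cdot|-k(t)s^2/2$ for $0<s<\delta$. Fixing a small $s$, we get $I_{f_r}(h)\ge s\rho/2$. Since $G_r(h)-G_r(0)=O(\|\xi\|_\infty^2)$, we again have ${\cal J}(\ox+\xi)>{\cal J}(\ox)$ when $\|\xi\|_\infty$ is small.
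\end{proof}

It remains to eliminate $r$ from the Jacobi condition. The next lemma shows that, as $r\to\infty$, only the convexification in the velocity survives.

\begin{Lemma}\label{limit}
Let $\cH_{r_0}$ be regular. Then, for a.e.\ $t$, the function
\[
\Lambda(t,z,v):=d_*^2f_r(t,z,v)-r|z|^2
\]
does not depend on $r\ge r_0$. If $\cL(t,z,\cdot)$ denotes the closed convex hull of $\Lambda(t,z,\cdot)$, then
\begin{equation}\label{mono}
\gamma_r(t,z,v)-r|z|^2\uparrow\cL(t,z,v)\quad\text{as }r\to\infty .
\end{equation}
\end{Lemma}
\begin{proof}
Fix $t$ and put $s:=r-r_0$. If $M_{r_0}(a,q)=\{(z,v)\}$, then $M_r(a+sz,q)=\{(z,v)\}$. Indeed, the two functions being minimized differ by $\frac s2|\cdot-z|^2$ in the first variable, plus a constant.

Every $(a',q)$ near the origin arises in this way, with $a\to0$ as $(a',q)\to0$. To see this, let $a$ minimize the strongly convex function $\frac12|a-a'|^2+sH_{r_0}(a,q)$ on a small closed ball around $0$. This minimizer tends to $0$ as $(a',q)\to0$. It is therefore interior and satisfies $a+s\nabla_aH_{r_0}(a,q)=a'$.

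So the base points in \eqref{strict} for $f_{r_0}$ and for $f_r$ correspond to each other. At corresponding base points, the difference quotients in a direction $(z',v')$ differ by exactly $s|z'|^2$. This proves the first statement. Note that $\Lambda$ is l.s.c.\ and that $\Lambda(z,v)\ge|v|^2/k-r_0|z|^2$ by Lemma~\ref{gamma}.

For $s>0$, the function $\gamma_r+s|z|^2$ is an l.s.c.\ convex minorant of $d_*^2f_{r+s}$. Hence the left-hand side of \eqref{mono} is nondecreasing in $r$. As a function of $v$, it is an l.s.c.\ convex minorant of $\Lambda$, and so it does not exceed $\cL$.

Now fix $z$ and an affine function $\beta$ with $\beta(v)<\Lambda(z,v)$ for all $v$. We assert that, for large $r$,
\[
\Lambda(z',v')+r|z'-z|^2\ge\beta(v')\quad\text{for all }(z',v').
\]
Otherwise there are violating pairs for a sequence $r\to\infty$. The lower bound on $\Lambda$ shows that they have a cluster point of the form $(z,v)$, and lower semicontinuity gives the contradiction $\Lambda(z,v)\le\beta(v)$. Hence $d_*^2f_r(z',v')$ majorizes the affine function $\beta(v')+2r\la z,z'\ra-r|z|^2$, and so does $\gamma_r$. Setting $z'=z$ gives $\gamma_r(z,v)-r|z|^2\ge\beta(v)$. Taking the supremum over $\beta$ completes the proof.
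\end{proof}

Thus $\Lambda$ is the strict second subderivative of $L(t,\cdot,\cdot)$ along the extremal, and the {\em accessory Lagrangian} $\cL$ is its convex hull in the velocity.

\begin{Theorem}\label{bolza2}
For an extremal $(\ox,\op)$, the following assertions are equivalent:
\begin{itemize}
\item[\bf(i)] The strong variational sufficient condition holds.
\item[\bf(ii)] $\cH_r$ is regular for all large $r$, and
\begin{equation}\label{acc}
\int_0^T\cL\big(t,\xi(t),\dot\xi(t)\big)\,dt+\big\la\nabla^2g(\ox(T))\xi(T),\xi(T)\big\ra>0
\end{equation}
for every nonzero $\xi\in W^{1,1}$ with $\xi(0)=0$ and $\xi(T)\in Z$.
\end{itemize}
\end{Theorem}
\begin{proof}
By Theorem~\ref{main2}, either assertion gives $r_0$ such that $\cH_r$ is regular for all $r\ge r_0$. It remains to compare \eqref{acc} with the positivity, for large $r$, of
\[
\cQ_r(z,v)=\int_0^T\big[\gamma_r(t,z,v)-r|z|^2+r|z-\xi|^2\big]dt+\big\la\nabla^2g(\ox(T))\xi(T),\xi(T)\big\ra+r|P\xi(T)|^2 .
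\]
If $\cQ_r$ is positive off the origin, then \eqref{acc} follows from \eqref{mono} by taking $(z,v)=(\xi,\dot\xi)$.

Conversely, suppose that $\cQ_{r_j}(z_j,v_j)\le0$ for some $r_j\to\infty$ and $(z_j,v_j)\ne0$. Then $\xi_j\ne0$, since otherwise $\cQ_{r_j}(z_j,v_j)=\int\gamma_{r_j}(z_j,v_j)\,dt>0$. Normalize so that $\|\xi_j\|_\infty=1$. Let $k$ be taken from (L) for $f_{r_0}$. By \eqref{mono} and Lemma~\ref{gamma},
\[
\gamma_{r_j}(z_j,v_j)-r_j|z_j|^2\ge\frac{|v_j|^2}k-2r_0|\xi_j|^2-2r_0|z_j-\xi_j|^2 .
\]
Therefore the quantities
\[
\int_0^T\frac{|v_j|^2}k\,dt+(r_j-2r_0)\|z_j-\xi_j\|_2^2+r_j|P\xi_j(T)|^2
\]
are bounded above. As in \eqref{ui}, the sequence $\{v_j\}$ is uniformly integrable. Along a subsequence, we obtain $v_j\to\dot\xi$ weakly in $L^1$, $\xi_j\to\xi$ uniformly, and $z_j\to\xi$ in $L^2$. The limit satisfies $\|\xi\|_\infty=1$, $\xi(0)=0$, and $\xi(T)\in Z$.

Fix $r\ge r_0$. The monotonicity in \eqref{mono} and the weak lower semicontinuity of the integral of $\gamma_r$ give
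\[
\int_0^T\big[\gamma_r(t,\xi,\dot\xi)-r|\xi|^2\big]dt+\big\la\nabla^2g(\ox(T))\xi(T),\xi(T)\big\ra\le\liminf_{j\to\infty}\cQ_{r_j}(z_j,v_j)\le0 .
\]
Letting $r\to\infty$, we contradict \eqref{acc} by monotone convergence.
\end{proof}

We close by comparing Theorem~\ref{bolza2} with the classical theory. For local questions, we may redefine $L$ to be $\infty$ when $|x-\ox(t)|>\ve$ for a small $\ve>0$. Suppose that the usual Hamiltonian of $L$ is of class ${\cal C}^{1,1}$ on a tube around $(\ox,\op)$, uniformly in $t$, and that $(\ox,\op)$ solves Hamilton's equations. After maximization in $v$, the expression defining $\cH_r$ is strongly concave in $z$ for large $r$. Its maximizer is uniformly Lipschitzian in $(\xi,\pi)$ and vanishes at the origin. Hence $f_r\ge0$ and $\cH_r$ is regular for all large $r$.

This applies, in particular, to a ${\cal C}^1$ extremal of a ${\cal C}^2$ Lagrangian under the strengthened Legendre and Weierstrass conditions. In that case $\cL$ is the integrand of the classical second variation, and \eqref{acc} is the strengthened Jacobi condition. So the classical sufficient conditions for a strong minimum are the smooth case of strong variational sufficiency in $W^{1,1}$.

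\end{document}
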